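# Near-optimal predictive control of contracting nonlinear systems by consensus-based optimization, at a cost polynomial in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model predictive control by consensus-based optimization, one swarm of agents is carried from each optimization problem to the next. We analyze this strategy for a fixed number $N\ge2$ of agents, for quadratic tracking losses and Lipschitz plants with bounded states and inputs. The noise has an anisotropic part, tuned slightly below its stability threshold, and a small constant part. The inverse temperature is large, and input constraints are enforced in the rollouts. For contracting plants we prove that, with high probability, every sub-problem is solved globally up to a factor $1+\eta$ and an error $\varepsilon$. For fixed $N$ and $\eta$, the number of rollouts is polynomial in the prediction horizon and in $\log(1/\varepsilon)$. The loss may be non-convex, non-differentiable and non-separable, and the admissible initial swarm is arbitrary. Without contraction, the cost remains polynomial in $\log(1/\varepsilon)$ for each fixed horizon. Under cost controllability, for a long enough horizon and small $\eta$, the closed loop is practically exponentially stable and nearly optimal.

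## 1. Introduction

Consensus-Based Optimization (CBO) is a derivative-free method in which agents move randomly towards a weighted mean of their positions [1]. In its anisotropic version, the noise in each coordinate is proportional to the distance from that mean [2]. Global convergence is usually proved for the mean-field limit and then transferred to large swarms [3]. In general, this route needs a number of agents that is exponential in the dimension.

Borghi and Herty [4] coupled CBO with Model Predictive Control (MPC) [5], where the dimension is proportional to the prediction horizon $n_p$. Their analysis concerns infinitely many agents, constant noise, $n_p=1$ and linear additive control, so every sub-problem is a convex quadratic program. Their experiments control a nonlinear reactor with 32 agents and $n_p=10$, using the sum of an anisotropic and a small constant noise. This leaves open whether a small swarm can solve long, non-convex sub-problems, and whether the closed loop is stable.

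We answer both questions for this mixed noise, when its anisotropic part is close to critical and the inverse temperature is large. Consider a tracking problem for a contracting plant with bounded states and inputs, and fix any $N\ge2$. We prove that, with probability at least $1-\delta$, all $\overline n$ sub-problems are solved up to a factor $1+\eta$ and an error $\varepsilon$ with

$$
\overline k\le\Big(K\,\frac{n_p}{\eta}\,\log\frac{2\overline n}{\varepsilon\delta}\Big)^{K/\eta}\tag{1.1}
$$

iterations each (Theorem 4.2). The constant $K$ does not depend on $n_p,\overline n,\eta,\varepsilon,\delta$. For general Lipschitz plants and a fixed horizon, the dependence on $\varepsilon$ is still polylogarithmic. Under cost controllability, closed-loop stability and near-optimality follow (Theorem 4.3). Our scheme differs slightly from that of [4], as explained in Remark 3.1.

The mechanism involves no mean-field limit. Near criticality, the logarithm of the width of the swarm in a given coordinate behaves like a random walk with a small negative drift. The constant noise bounds it from below. Most coordinates stay narrow, while a few widen to any prescribed scale with polynomially small probability. The swarm therefore searches over small blocks of coordinates on all scales. For contracting plants, we show that such blocks always contain an improvement until the loss is within a factor $1+\eta$ of its global minimum.

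The closest results on the cost of CBO require separability. Bonandin, Riedl and Veneruso [6] treat additively separable objectives, with a number of agents that grows at least polynomially in the inverse accuracy. Fiedler and Roith [7] consider objectives that become separable after a linear change of variables. MPC losses generally have neither structure. Long-time bounds for large swarms are given in [8], and finite swarms with common noise are studied in [9, 10]. Inoue, Huang and Kalise [11] analyze a CBO-based controller in the mean-field regime and leave finite swarms and closed-loop stability open. For path integral control, finite-sample guarantees appear in [12, 13, 14], and an exponential lower bound for unstable plants in [15]. To our knowledge, (1.1) is the first bound for CBO on non-convex nonlinear control problems that is polynomial in the horizon.

Several ideas are borrowed. Power laws for random affine recursions go back to Kesten [16], and the usefulness of criticality was observed for particle swarms in [17]. Searching on all scales [18, 19] and changing few coordinates at a time [20] are established techniques. Here they are produced by the CBO dynamics itself. Averaging over shifted windows is used in approximation schemes [21] and in online optimization [22]. The closed-loop argument is that of [23, 24].

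Section 2 introduces the control problem and Section 3 the algorithm. Section 4 contains the analysis. Section 5 shows that neither contraction nor the anisotropic noise can be dropped, and Section 6 discusses limitations.

## 2. Problem settings

We consider the plant

$$
x_{n+1}=\Phi_n(x_n,u_n),\qquad \Phi_n:\mathcal X\times\mathcal U\to\mathcal X,
$$

where $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal U\subset\mathbb R^d$ is compact and convex. Both sets lie in the ball of radius $R\ge1$ around the origin. Given $\nu>0$ and arbitrary references $x_n^{\rm ref}\in\mathcal X$ and $u_n^{\rm ref}\in\mathcal U$, the stage cost is

$$
\ell_n(x,u)=|x-x_n^{\rm ref}|^2+\nu|u-u_n^{\rm ref}|^2 .
$$

**Assumption 2.1.** There are $M\ge1$ and $\rho>0$ such that any two trajectories $(y_t,u_t)$ and $(y'_t,u'_t)$ of the plant, started at the same time, satisfy

$$
|y_t-y_t'|\le M\rho^t|y_0-y_0'|+M\sum_{j<t}\rho^{t-1-j}|u_j-u_j'|.\tag{2.1}
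$$

Every uniformly Lipschitz family $\Phi_n$ satisfies (2.1) for some $M$ and $\rho$. We call the plant *contracting* if $\rho<1$.

Let $n_p\ge1$ and $D=d(n_p+1)$. The loss of sub-problem $n$ is defined for $u=(u_0,\dots,u_{n_p})\in\mathbb R^D$ by

$$
L_n(u)=\sum_{t=0}^{n_p}\ell_{n+t}(y_t,u_t),\qquad y_0=x_n,\quad y_{t+1}=\Phi_{n+t}\big(y_t,\operatorname{proj}_{\mathcal U}u_t\big).\tag{2.2}
$$

One evaluation of $L_n$ is called a *rollout*. Projecting $u$ onto $\mathcal U^{n_p+1}$ does not increase $L_n$. Hence $L_n^*:=\min_{\mathbb R^D}L_n$ is also the optimal value of the input-constrained problem.

Contraction does not make $L_n$ convex. For $\Phi_n(x,u)=\sqrt{20}\sin(\pi u)$, $\nu=1$ and zero references, the loss is the Rastrigin function of the first $n_p$ controls, up to a constant. Adding $\frac12\sin x$ to $\Phi_n$ couples these controls and preserves contraction.

## 3. Consensus-Based Optimization for MPC

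For an objective $F:\mathbb R^D\to\mathbb R$ and agents $U_k^1,\dots,U_k^N$, the consensus point is

$$
m_k=\sum_{i=1}^N\omega_k^iU_k^i,\qquad \omega_k^i=\frac{e^{-\alpha F(U_k^i)}}{\sum_{l}e^{-\alpha F(U_k^l)}}.\tag{3.1}
$$

For $\alpha=\infty$, $m_k$ is the position of the *leader*, that is, the agent with the smallest value of $F$. Ties are broken by the index. Coordinate $j$ of agent $i$ is updated by

$$
U^i_{k+1,j}=U^i_{k,j}+\lambda\tau\,(m_{k,j}-U^i_{k,j})+\sigma\sqrt\tau\,\big(|m_{k,j}-U^i_{k,j}|+\tilde\sigma\big)\,\theta^i_{k,j},\tag{3.2}
$$

where $\lambda\tau\in(0,1]$ and the $\theta^i_{k,j}$ are independent standard normal variables.

**Algorithm 1.** Place the $N$ agents anywhere in $\mathcal U^{n_p+1}$. For $n=0,\dots,\overline n-1$:

1. Perform $\overline k$ steps of (3.2) with $F=L_n$.
2. Let $\tilde u^{(n)}$ be the projection of $m_{\overline k}$ onto $\mathcal U^{n_p+1}$, and apply $u_n=\tilde u^{(n)}_0$ to the plant.
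3. Use the final agents as initial data for sub-problem $n+1$.

Each sub-problem takes $N(\overline k+1)$ rollouts.

**Remark 3.1.** This is the method used in the experiments of [4], with two changes. We take absolute values in the diffusion, so that it never vanishes. We also project the inputs inside the rollouts, as in the implementation of [11], and leave the agents unprojected. The loss follows the convention of [5]. After shifting $n_p$ by one, it differs from the loss of [4] by a constant and a decoupled quadratic term in the last control.

Set $a=1-\lambda\tau$, $b=\sigma\sqrt\tau$ and $A=a+b\theta$, with $\theta$ standard normal. We describe the noise strength by

$$
\gamma=-\mathbb E\log|A|.\tag{3.3}
$$

This is the rate at which the anisotropic dynamics contracts an agent towards a fixed consensus point. We have

$$
\log b+\mathbb E\log|\theta|\le-\gamma\le\tfrac12\log(a^2+b^2),\qquad \mathbb E\log|\theta|>-\log2 .
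$$

By continuity, every sufficiently small $\gamma>0$ is attained by some $\sigma$. The corresponding $b$ lies in $[c,2]$, with $c>0$ depending only on $a$.

## 4. Convergence analysis

We first work with one objective $F$ having the following properties. They are verified for MPC in Lemma 4.5.

**Assumption 4.1.** $F=G^2$ with $G\ge0$, and there are $\Lambda\ge\max\{D,2\}$, $s\in\{1,\dots,D\}$, $\overline G\ge0$ and $u^\circ\in\mathbb R^D$ such that:

- **(a)** $G$ is $\Lambda$-Lipschitz and $|u-u^\circ|\le\Lambda G(u)$ for all $u$.
- **(b)** If $G(u)>\overline G$, some $v$ that differs from $u$ in at most $s$ coordinates satisfies $G(v)\le(1-1/\Lambda)G(u)$.
- **(c)** For some $\nu\ge\Lambda^{-2}$, the function $F(u)-\nu(u_D-u_D^\circ)^2$ does not depend on the last coordinate $u_D$.

Property (c) is only needed for finite $\alpha$. The parameters are chosen as follows:

$$
0<\gamma\le\frac1{C_*s},\quad Q\ge\frac\Lambda\gamma,\quad \Omega=Q^{1/\gamma},\quad \tilde\sigma=\Omega^{-\beta},\quad \Omega^{2\beta+12}\le\alpha\le\infty,\quad \overline k=\lfloor Q^{C_*s}\rfloor.\tag{4.1}
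$$

The constant $\beta$, fixed below, depends only on $a$. The constant $C_*$ is large and depends only on $a$ and $N$. In the proofs, lengths are measured in powers of $\Omega$, and times and probabilities mostly in powers of $Q$. We also set

$$
T_0=\lceil\gamma^{-2}\log Q\rceil,\qquad H=e^{Q^3}.
$$

The letters $c,C$ denote positive constants that depend only on $a$, on $N$, and on a parameter $h$ when one is present. Only finitely many values of $h$, determined by $a$ and $N$, will be used. By enlarging $C_*$, we may therefore assume for each such constant that

$$
Q\ge C,\qquad CT_0\le Q^3,\qquad Q^{Cs}\le\Omega^{1/4}.
$$

Note also that $\log\Omega\le Q\log Q$ and $\overline k\le\Omega$. By translation we take $u^\circ=0$, and we write $\|U\|=\max_{i,j}|U^i_j|$.

Since $\mathbb E\exp(\frac12|\log|A||)\le C$, a Taylor expansion gives

$$
\mathbb E|A|^z\le\exp(-\gamma z+Cz^2)\qquad\text{for }0\le z\le\tfrac14 .
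$$

Hence there is $c_0=c_0(a)\in(0,1]$ such that

$$
\mathbb E|A|^p\le e^{-p\gamma/2}\quad\text{for }p=c_0\gamma.\tag{4.2}
$$

We fix $\beta=4+10/c_0$. Finally, let $\mathcal N$ be the event that $|\theta^i_{k,j}|\le Q$ for all $i,j$ and $k\le\Omega$. The Gaussian tail bound gives $\mathbb P(\mathcal N^c)\le\Omega^{-2}$.

### 4.1. Zero-temperature dynamics

In this subsection $\alpha=\infty$. Multiplying $\theta^i_{k,j}$ by the sign of $U^i_{k,j}-m_{k,j}$, taken as $+$ at zero, does not change the law of the noise. We can thus write (3.2) as

$$
U^i_{k+1,j}=m_{k,j}+A^i_{k,j}\,(U^i_{k,j}-m_{k,j})\pm b\tilde\sigma\,\theta^i_{k,j},\qquad A^i_{k,j}=a+b\theta^i_{k,j},\tag{4.3}
$$

where $\pm$ is that sign. The leader moves only through the last term. Therefore, on $\mathcal N$,

$$
G(m_l)\le G(m_k)+\Omega^{-3}\qquad\text{for all }k\le l\le\Omega.\tag{4.4}
$$

The first lemma will show that changes of leader cannot speed up the collapse of the swarm.

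**Lemma 4.1.** Let $A_1,A_2$ be independent copies of $A$, let $t\in[0,1]$, and let $Y$ be the diameter of the set $\{0,\,tA_1,\,-(1-t)A_2\}$. Then $\mathbb E\log Y\ge\mathbb E\log|A|$.

*Proof.* By symmetry, and since $t=1$ is trivial, we may assume $q=(1-t)/t\in(0,1]$. Put $\varrho=A_2/A_1$. Then $Y=|A_1|\psi(\varrho)/(1+q)$, where $\psi(\varrho)=1+q\varrho$ for $\varrho>0$ and $\psi(\varrho)=\max\{1,q|\varrho|\}$ for $\varrho<0$.

The variables $\varrho$ and $1/\varrho$ have the same law. Averaging over the two, we must show $\mathbb E\chi\ge0$, where $\kappa=\max\{|\varrho|,1/|\varrho|\}$ and

$$
\chi=\begin{cases}\chi_+:=\frac12\log\Big(1+\frac{q}{(1+q)^2}\big(\kappa+\kappa^{-1}-2\big)\Big),&\varrho>0,\\[4pt] \chi_-:=\frac12\log_+(q\kappa)-\log(1+q),&\varrho<0.\end{cases}
$$

Let $\vartheta\in[0,\pi/2]$ be the angle between the diagonal and the line spanned by $(A_1,A_2)$. For $\vartheta<\pi/4$ we have $\chi=\chi_+\ge0$. For $\vartheta>\pi/4$ we have $\chi=\chi_-$ and $\kappa=\cot(\vartheta-\pi/4)$, so $\chi$ is non-increasing there. Thus $\chi\ge0$ up to some angle $\vartheta_0$, and $\chi\le0$ afterwards.

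The density $f$ of $\vartheta$ is proportional to

$$
\int_0^\infty x\,e^{-x^2/(2b^2)}\cosh\big(\sqrt2\,a\,x\cos\vartheta/b^2\big)\,dx,
$$

which is non-increasing in $\vartheta$. Consequently $\int\chi f\ge f(\vartheta_0)\int\chi$. It therefore suffices to treat uniform $\vartheta$, which is the case $a=0$.

In that case $\varrho$ is a standard Cauchy variable and $2\mathbb E\chi=\mathbb E\chi_++\mathbb E\chi_-$. Let $\mathrm K=0.9159\ldots$ be Catalan's constant. By concavity in $q$,

$$
\mathbb E\chi_-+\log(1+q)=\frac2\pi\int_0^q\frac{\arctan x}{x}\,dx\ge\frac{2\mathrm K}\pi\,q\ge0.583\,q .
$$

Next, $\mathbb E\chi_+$ is a concave function of $4q/(1+q)^2$ that vanishes at zero. At $q=1$ it equals

$$
\frac2\pi\int_0^{\pi/2}\log(1+\tan x)\,dx-\log2=\frac{2\mathrm K}{\pi}-\frac{\log 2}2>0.236 .
$$

Together these bounds give

$$
\frac{2\,\mathbb E\chi}{q}\ge\frac{0.944}{(1+q)^2}+0.583-\frac{\log(1+q)}q .
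$$

For $q\le\frac12$, the first two terms sum to more than $1$, and $\log(1+q)/q\le1$. For $q\ge\frac12$, they sum to at least $0.819$, and $\log(1+q)/q\le2\log\frac32<0.811$. ∎

Next, we estimate the probability that a product of multipliers follows a prescribed path.

**Lemma 4.2.** Let $\Pi_k=\prod_{l<k}|A_l|$, where the $A_l$ are independent copies of $A$. If $h\ge1$, $T_0\le T\le hT_0$ and $|z|\le h\log\Omega$, then with probability at least $Q^{-C}$,

$$
|\log\Pi_T-z|\le1\qquad\text{and}\qquad|\log\Pi_k-kz/T|\le\log\Omega\quad\text{for all }k\le T .
$$

*Proof.* The random walk $S_k=\log\Pi_k+\gamma k$ is centered. By Kolmogorov's inequality, $\max_{k\le T}|S_k|\le K:=C\sqrt T$ with probability at least $\frac12$. Since $Q$ is large, $K\le\frac12\log\Omega$. By the pigeonhole principle, there is $y\in[-K,K]$ such that

$$
E=\Big\{\max_{k\le T}|S_k|\le K,\ |S_T-y|\le1\Big\}
$$

has probability at least $Q^{-2}$.

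Set $\mu=\gamma+(z-y)/T$, so that $|\mu|\le(h+2)\gamma$. On $E$, the sequence $(e^\mu A_l)$ has both required properties.

Let $f_\mu$ be the density of the Gaussian law of $e^\mu A$ with respect to the law of $A$. The function $\mu\mapsto\mathbb Ef_\mu(A)^2$ is smooth for $|\mu|\le\frac14$ and attains its minimum $1$ at $\mu=0$. It is therefore at most $e^{C\mu^2}$. If $P$ denotes the probability to be estimated, the Cauchy–Schwarz inequality gives

$$
Q^{-4}\le\mathbb P(E)^2\le P\,e^{C\mu^2T}\le P\,Q^{C}.\qquad∎
$$

**Lemma 4.3.** Assume $G(m_0)\le2\Omega$. For $k\le\Omega$, $0<z\le\frac14$ and all $i,j$,

$$
\mathbb E|U^i_{k,j}|^p\le e^{-p\gamma k/2}|U^i_{0,j}|^p+Q^5,\qquad \mathbb E|U^i_{k,j}|^z\le e^{Cz^2k}\big(|U^i_{0,j}|^z+Ck\,\Omega^{2z}\big).
$$

*Proof.* In each step, $\mathbb EG(m_k)$ increases by at most $\Lambda b\tilde\sigma\sqrt D$. Assumption 4.1(a) then gives $\mathbb E|m_k|\le\Omega^2$. By (4.3), the subadditivity of $x\mapsto x^z$ and Jensen's inequality,

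$$
\mathbb E|U^i_{k+1,j}|^z\le\mathbb E|A|^z\;\mathbb E|U^i_{k,j}|^z+C\Omega^{2z}.
$$

Iterating gives the second bound. For $z=p$, we use (4.2) and $C\gamma^{-2}\Omega^{2p}\le Q^5$. ∎

Let $W_{k,j}=\max_iU^i_{k,j}-\min_iU^i_{k,j}$ be the width of the swarm in coordinate $j$. Even a fully collapsed swarm can widen again.

**Lemma 4.4.** For every $h\ge1$ there are a constant $h'=h'(a,N,h)$ and a deterministic time $T_1\le CT_0$ with the following property. If $\|U_0\|\le\Omega^h$ and $G(m_0)\le2\Omega$, then for each $j$,

$$
\mathbb P\big(W_{T_1,j}\ge\Omega^5,\ \|U_{T_1}\|\le\Omega^{h'}\big)\ge Q^{-C}.
$$

*Proof.* We omit the index $j$, and write $\mathbb E_k$ for the expectation given the past at time $k$. Set $W_*=Q^{10}\tilde\sigma$.

Suppose that $W_k\ge W_*$. Applying (4.3) to the leader and to the two extreme agents gives

$$
W_{k+1}\ge W_kY-\tilde\sigma\zeta,\qquad\zeta=4\max_i|\theta_k^i|,
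$$

where $Y$ is as in Lemma 4.1 with $t=(\max_iU^i_k-m_k)/W_k$. We have $Y\ge|A_1|/2$ if $t\ge\frac12$, and $Y\ge|A_2|/2$ otherwise. Hence $\mathbb E_k(\log_+Y)^2\ge c$ and $\mathbb P_k(Y<Q^{-4})\le CQ^{-4}$.

Lemma 4.1 and the inequality $e^x\ge1+x+x_+^2/2$ yield

$$
\mathbb E_kY^r\ge1-r\gamma+cr^2\ge1+2\gamma^2
$$

for $r=C_1\gamma$, with a sufficiently large constant $C_1$. If $Y\ge Q^{-4}$ and $\zeta\le Q$, then $W_{k+1}\ge(1-Q^{-5})W_kY$. The complementary event contributes at most $CQ^{-4}$ to $\mathbb E_kY^r$. It follows that $\mathbb E_kW_{k+1}^r\ge(1+\gamma^2)W_k^r$.

Define $\phi(x)=(x^r-W_*^r)_+$. The last inequality implies

$$
\mathbb E_k\phi(W_{k+1})\ge(1+\gamma^2)\,\phi(W_k).\tag{4.5}
$$

This also holds, trivially, when $W_k<W_*$.

In any configuration, some other agent is at distance at least $W_k/2$ from the leader in this coordinate. Their next difference is Gaussian with standard deviation at least $b(W_k/2+\tilde\sigma)$. So $W_{k+1}\ge2\max\{W_k,\tilde\sigma\}$ with conditional probability at least $c$. After $k_0=\lceil10\log_2Q\rceil+1$ steps, we therefore have $W_{k_0}\ge2W_*$ with probability at least $Q^{-C}$. Since $\tilde\sigma^r=Q^{-\beta C_1}$ and $2^r-1\ge c/Q$, we get $\mathbb E\phi(W_{k_0})\ge Q^{-C}$.

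By (4.5), there is a deterministic $T_1\le CT_0$ with

$$
\mathbb EW_{T_1}^r\ge2Q^{5C_1}=2\Omega^{5r}.
$$

Lemma 4.3 with $z=2r$ gives $\mathbb EW_{T_1}^{2r}\le Q^C$. The Paley–Zygmund inequality then shows that $\mathbb P(W_{T_1}\ge\Omega^5)\ge Q^{-C_2}$ for a constant $C_2$. Finally, Lemma 4.3 gives

$$
\mathbb P(\|U_{T_1}\|>\Omega^{h'})\le ND\,(Q^{c_0h}+Q^5)\,Q^{-c_0h'},
$$

which is at most $\frac12Q^{-C_2}$ for a large constant $h'$. ∎

We can now show that the swarm finds the improvement provided by Assumption 4.1(b). For $g\in[\Omega^{-1},\Omega]$, set

$$
g^+=\max\Big\{\Big(1-\frac1{2\Lambda}\Big)g,\ \overline G+\Omega^{-1}\Big\}.
$$

**Proposition 4.1.** Let $N\ge2$, $h\ge1$ and $g\in[\Omega^{-1},\Omega]$. If $\|U_0\|\le\Omega^h$ and $G(m_0)\le g+\Omega^{-2}/N$, then

$$
\mathbb P\big(G(m_k)\le g^+\text{ for some }k\le CT_0\big)\ge Q^{-Cs}.
$$

*Proof.* We use induction on $N$. Steps 1–3 treat $N=2$. Intersecting an event with $\mathcal N$ lowers its probability by at most $\Omega^{-2}$, which is negligible compared with $Q^{-Cs}$.

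*Step 1: all coordinates become narrow.* For two agents, (4.3) gives

$$
W_{k+1,j}=\big|(a+b\xi_{k,j})W_{k,j}+b\tilde\sigma(\xi_{k,j}-\xi'_{k,j})\big|.\tag{4.6}
$$

Here $\xi_{k,j}$ is the noise of the follower, and $\xi'_{k,j}$ is that of the leader times a sign determined by the past. These variables are independent standard normals, independent of the past. Hence, however the leader changes, the widths form $D$ independent Markov chains.

By (4.2), $\mathbb EW_{k+1,j}^p\le e^{-p\gamma/2}\,\mathbb EW_{k,j}^p+C\tilde\sigma^p$. So there is $k_1\le CT_0$ such that $\mathbb EW_{k,j}^p\le Q^3\tilde\sigma^p$ for all $k\ge k_1$. Our choice of $\beta$ gives $\mathbb P(W_{k,j}>\Omega^{-4})\le Q^{-7}$ for these $k$. Thus the event

$$
\mathcal Q=\big\{W_{k,j}\le\Omega^{-4}\text{ for all }j\text{ and }k_1\le k\le k_1+Q^3\big\}
$$

has probability at least $1-2Q^{-3}$.

By Markov's inequality and (4.4), with probability at least $\frac12$ the configuration at time $k_1$ satisfies

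$$
G(m_{k_1})\le g+\Omega^{-2}\qquad\text{and}\qquad\mathbb P(\mathcal Q\mid U_{k_1})\ge\tfrac12 .
$$

We condition on such a configuration. It satisfies $\|U_{k_1}\|\le\Omega^2$.

If $G(m_{k_1})\le g^+$, we are done. Otherwise, Assumption 4.1(b) provides a set $B$ of at most $s$ coordinates and a point $v$, equal to $m_{k_1}$ outside $B$, with

$$
G(v)\le(1-1/\Lambda)(g+\Omega^{-2}).
$$

*Step 2: the coordinates in $B$ reach the right scale.* Fix $j\in B$ and apply Lemma 4.4 with $h=2$. With probability at least $Q^{-C}$, the width $\hat W=W_{k_1+T_1,j}$ lies in $[\Omega^5,2\Omega^{h'}]$.

Next, apply Lemma 4.2 to the following $T_0$ multipliers in (4.6), with $z=\log(\Lambda g/\hat W)$. On the resulting event, $\hat W\Pi_k\ge\Lambda g/\Omega\ge\Omega^{-2}$ for all $k\le T_0$. Set $k_2=k_1+T_1+T_0$. On $\mathcal N$, summing the additive terms in (4.6) gives

$$
\Big|\frac{W_{k_2,j}}{\Pi_{T_0}}-\hat W\Big|\le\sum_{k=1}^{T_0}\frac{4Q\tilde\sigma}{\Pi_k}\le4QT_0\tilde\sigma\,\Omega^2\,\hat W\le\frac{\hat W}2 .
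$$

Therefore

$$
e^{-2}\Lambda g\le W_{k_2,j}\le e^2\Lambda g\tag{4.7}
$$

with probability at least $Q^{-C}$. The chains are independent. Hence, with probability at least $\frac12Q^{-Cs}$, (4.7) holds for all $j\in B$, and $W_{k,j}\le\Omega^{-4}$ for all $j\notin B$ and $k_1\le k\le k_2$.

*Step 3: the follower lands near $v$.* On this event and on $\mathcal N$, each coordinate $j\notin B$ of either agent moves by at most $Q^2\Omega^{-4}$ per step. It therefore stays within $\Omega^{-3}$ of $v_j$ up to time $k_2+1$. Moreover, $|m_{k_2}|\le2\Lambda g$ and $|v|\le2\Lambda g$, by (4.4) and Assumption 4.1(a).

Given the configuration at time $k_2$, the next coordinates $j\in B$ of the follower are independent Gaussians. By (4.7), their means are within $C\Lambda g$ of $v_j$, and their standard deviations lie in $[c\Lambda g,C\Lambda g]$. With probability at least $(c\Lambda^{-4})^s\ge Q^{-5s}$, each of them falls within $g/(8\Lambda^3)$ of $v_j$.

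The follower is then within distance $g/(8\Lambda^2)$ of $v$. Consequently,

$$
G(m_{k_2+1})\le\Big(1-\frac1\Lambda\Big)(g+\Omega^{-2})+\frac g{8\Lambda}\le g^+ .
$$

*Step 4: from $N-1$ to $N$ agents.* Let $N\ge3$. By Lemma 4.4 and (4.4), with probability at least $Q^{-C}$ the configuration at time $T_1$ satisfies

$$
\|U\|\le\Omega^{h'},\qquad G(m)\le g+\frac{\Omega^{-2}}{N-1},\qquad|U^i_{1}|\ge\frac{\Omega^5}2\quad\text{for some agent }i,
$$

where $U^i_1$ is the first coordinate. By Assumption 4.1(a), agent $i$ is not the leader. We condition on this configuration and reset the time to zero.

Let $\hat U$ be the system (4.3) formed by the other $N-1$ agents alone, driven by the same noises. By the induction hypothesis, its leader $\hat m$ reaches the level $g^+$ within a time $T$, with $T_0\le T\le CT_0$, with probability at least $Q^{-Cs}$.

Let $\Pi_k=\prod_{l<k}|A^i_{l,1}|$. By Lemma 4.2 with $z=0$, we have $\Pi_k\ge\Omega^{-1}$ for all $k\le T$ with probability at least $Q^{-C}$. This event is independent of $\hat U$.

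Suppose that both events and $\mathcal N$ occur. As long as agent $i$ has not been the leader, the other agents coincide with $\hat U$, and

$$
U^i_{l+1,1}=A^i_{l,1}U^i_{l,1}+e_l,\qquad|e_l|\le\Omega^2,
$$

because $|\hat m_l|\le2\Lambda\Omega$. If this is so for all $l<k$, where $k\le T$, then

$$
|U^i_{k,1}|\ge\Pi_k\Big(\frac{\Omega^5}2-\sum_{l<k}\frac{\Omega^2}{\Pi_{l+1}}\Big)\ge\Omega^3 .
$$

Hence $G(U^i_k)\ge\Omega^3/\Lambda>G(\hat m_k)$, and agent $i$ is not the leader at time $k$ either. It follows that $m_k=\hat m_k$ for all $k\le T$. Multiplying the three probabilities completes the induction. ∎

### 4.2. Convergence for a single problem

We now iterate Proposition 4.1 and pass to finite $\alpha$.

**Theorem 4.1.** Let $N\ge2$ and $\lambda\tau\in(0,1]$. There are constants $\beta$ and $C_*$, depending only on $N$ and $\lambda\tau$, with the following property. Let Assumption 4.1 and (4.1) hold, and suppose that

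$$
\overline G\le\Omega^{1/2},\qquad\min_iG(U_0^i)\le\Omega^{1/2},\qquad\max_i|U_0^i-u^\circ|_\infty\le H .
$$

Then, with probability at least $1-1/\Omega$, the scheme (3.1)–(3.2) satisfies

$$
G(m_{\overline k})\le\overline G+\frac2\Omega,\qquad\min_iG(U^i_{\overline k})\le\overline G+\frac2\Omega,\qquad\max_i|U^i_{\overline k}-u^\circ|_\infty\le\frac H2 .
$$

*Proof.* *Step 1: $\alpha=\infty$.* In this step we only assume $\|U_0\|\le H^2$ and $G(m_0)\le\Omega$. We have $H^{-p}\le e^{-c_0Q^2}$. By Lemma 4.3 and a union bound, outside an event of probability $C\Omega^{-2}$, the event $\mathcal N$ occurs and

$$
\|U_k\|\le H^3\ \text{ for }k\le\Omega,\qquad\|U_k\|\le H/4\ \text{ for }Q^5\le k\le\Omega.\tag{4.8}
$$

Define $g_0=\Omega$ and $g_{l+1}=g_l^+$. This sequence reaches $\overline G+\Omega^{-1}$ after at most $4\Lambda\log\Omega+1\le Q^2$ steps.

Divide time into epochs of length $2\lceil Q^5\rceil$. Suppose that an epoch starts with $\|U\|\le H^3$ and $G(m)\le g_l+\Omega^{-3}$. At its midpoint, Lemma 4.3 gives $\mathbb E|U^i_j|^p\le2Q^5$. So, with conditional probability at least $\frac14$, the configuration at the midpoint satisfies

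$$
\|U\|\le\Omega^{7/c_0},\qquad G(m)\le g_l+\Omega^{-2}/N .
$$

By Proposition 4.1, the epoch reaches the level $g_{l+1}$ with conditional probability at least $\frac14Q^{-C_3s}$, for a constant $C_3$.

Allot $\lceil Q^{C_3s+3}\rceil$ consecutive epochs to each level. The probability that all of them start as above and fail is at most $e^{-Q^3/4}$. On $\mathcal N$ and (4.8), once the level $g_l$ has been reached, (4.4) shows that all later epochs do start as above. Hence, for a constant $C_4$ and with probability at least $1-C\Omega^{-2}$, both (4.8) and

$$
G(m_k)\le\overline G+\Omega^{-1}+\Omega^{-3}\qquad\text{for }Q^{C_4s}\le k\le\Omega\tag{4.9}
$$

hold. We choose $C_*$ so that $\overline k-1\ge Q^{C_4s}$. This proves the theorem for $\alpha=\infty$.

*Step 2: the first iteration for finite $\alpha$.* We return to the noises in (3.2). Using $xe^{-\alpha x}\le1/\alpha$ and Assumption 4.1(a), we get

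$$
|m_0|^2\le\Lambda^2\sum_i\omega_0^iF(U_0^i)\le\Lambda^2(\Omega+N/\alpha).
$$

On $\mathcal N$, the best agent therefore moves by at most $Q^3\Omega^{1/2}$. It follows that $\min_iG(U_1^i)\le\Omega$ and $\|U_1\|\le H^2$.

Let $(\bar U_k)_{k\ge1}$ be the process with $\alpha=\infty$, started from $\bar U_1=U_1$ and driven by the same noises. Denote the position of its leader by $\bar m_k$. Step 1 applies to this process.

*Step 3: comparison.* Fix $k\ge1$ and $i\ne i'$, and condition on all noises before time $k$ except $\theta^i_{k-1,D}$. By Assumption 4.1(c), $F(\bar U^i_k)-F(\bar U^{i'}_k)$ equals $\nu Z^2$ plus a constant. Here $Z$ is Gaussian with standard deviation at least $b\tilde\sigma$.

Set $\zeta=\Omega^{-8}\tilde\sigma^2$. The difference lies in $[-\zeta,\zeta]$ with probability at most $C\sqrt{\zeta/\nu}/\tilde\sigma\le C\Lambda\Omega^{-4}$. So, outside an event of probability $\Omega^{-2}$, the values $F(\bar U_k^i)$ are $\zeta$-separated for every $1\le k\le\overline k$.

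On the intersection of these good events, we claim that

$$
\Delta_k:=\max_i|U^i_k-\bar U^i_k|\le Q^{3k}e^{-\Omega^3}\le e^{-\Omega^2}\qquad\text{for }1\le k\le\overline k .
$$

This is clear for $k=1$. If it holds at time $k$, then $\|\bar U_k\|\le H^3$ and Assumption 4.1(a) give

$$
|F(U_k^i)-F(\bar U_k^i)|\le H^4\Delta_k\le\zeta/4 .
$$

Both systems therefore have the same best agent. Every other weight is at most $e^{-\alpha\zeta/2}\le e^{-\Omega^4/2}$, so $|m_k-\bar m_k|\le\Delta_k+e^{-\Omega^3}$. On $\mathcal N$, (3.2) gives

$$
\Delta_{k+1}\le(1+2Q)\big(\Delta_k+|m_k-\bar m_k|\big),
$$

which proves the claim. The theorem now follows from (4.8) and (4.9) for $\bar U$. The total failure probability is at most $C\Omega^{-2}\le1/\Omega$. ∎

### 4.3. Convergence for all MPC sub-problems

Fix $\eta\in(0,1)$ and set

$$
\Lambda=\frac{8D}\eta+\nu^{1/2}+\nu^{-1/2}+M\sum_{t<n_p}\rho^t,\qquad w=\Big\lceil\frac{168M^4}{(1-\rho)\eta}\Big\rceil\ \text{ if }\rho<1.\tag{4.10}
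$$

Let $s=\min\{D,dw\}$ if the plant is contracting, and $s=D$ otherwise. For contracting plants, $s$ is bounded independently of the horizon.

**Lemma 4.5.** Under Assumption 2.1, for every $n$ and $x_n\in\mathcal X$, the loss $F=L_n$ satisfies Assumption 4.1 with these $\Lambda$ and $s$, and with

$$
u^\circ=(u_n^{\rm ref},\dots,u^{\rm ref}_{n+n_p}),\qquad\overline G=\sqrt{(1+\eta)L_n^*}.
$$

*Proof.* We take $n=0$ and omit this index. Write $e_t=y_t-x_t^{\rm ref}$. Then $G(u)$ is the Euclidean norm of the vector $\big(e_t,\sqrt\nu(u_t-u_t^{\rm ref})\big)_{t}$. Property (a) follows from (2.1), the non-expansiveness of the projection and Young's convolution inequality. Property (c) holds because $u_{n_p}$ affects no state in (2.2).

For (b), let $L(u)>(1+\eta)L^*$, and let $u^*$ be a minimizer with states $y_t^*$ and errors $e_t^*$. If $s=D$, take $v=u^*$ and use $(1+\eta)^{-1/2}\le1-\eta/4$.

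Now let $\rho<1$ and $s=dw$. Put $\Delta_t=|y_t-y_t^*|$, and extend $\Delta_t,e_t,e_t^*$ by zero outside $[0,n_p]$. Then $\Delta_t=0$ for $t\le0$, and

$$
\sum_t\Delta_t^2\le2\big(L(u)+L^*\big)\le4L(u).\tag{4.11}
$$

For $-w<r\le n_p$, let $v^r$ equal $u^*$ on the window $J_r=[r,r+w)\cap[0,n_p]$, and $u$ elsewhere. Its states $z_t$ coincide with $y_t$ before the window. By (2.1), for times in $[0,n_p]$,

$$
|z_{r+j}-y^*_{r+j}|\le M\rho^j\Delta_r\quad(0\le j\le w),
$$

$$
|z_{r+w+j}-y_{r+w+j}|\le M^2\rho^j(\Delta_r+\Delta_{r+w})\quad(j\ge0).
$$

If $|f|\le K\rho^j\Delta$ with $K\ge1$, then $|e+f|^2-|e|^2\le\rho^j(K|e|^2+2K^2\Delta^2)$. We apply this inside the window and after it. Denoting the stage costs of $u$ and $u^*$ by $l_t$ and $l_t^*$, we obtain

$$
\begin{aligned}L(v^r)-L(u)\le{}&\sum_{t\in J_r}(l_t^*-l_t)+\sum_{j\ge0}\rho^j\big(M|e^*_{r+j}|^2+2M^2\Delta_r^2\big)\\&+\sum_{j\ge0}\rho^j\big(M^2|e_{r+w+j}|^2+2M^4(\Delta_r+\Delta_{r+w})^2\big).\end{aligned}
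$$

Every time belongs to exactly $w$ windows. Summing over $r$ and using (4.11) gives

$$
\sum_r\big(L(v^r)-L(u)\big)\le-w\big(L(u)-L^*\big)+\frac{42M^4}{1-\rho}L(u)\le-\frac{w\eta}4L(u),
$$

since $L(u)-L^*\ge\eta L(u)/2$. There are $n_p+w\le wD$ windows. One of them therefore satisfies $L(v^r)\le(1-\eta/(4D))L(u)$, so that $G(v^r)\le(1-\eta/(8D))G(u)$. ∎

This leads to our main result.

**Theorem 4.2.** Let Assumption 2.1 hold, let $N\ge2$ and $\lambda\tau\in(0,1]$, and let $\eta,\varepsilon,\delta\in(0,1)$. Take $\Lambda$ and $s$ as above, and run Algorithm 1 with parameters satisfying (3.3) and (4.1), where

$$
Q=\frac\Lambda\gamma\Big(\frac{R\,\overline n}{\varepsilon\delta}\Big)^{4\gamma}.
$$

Then, for every admissible initial swarm, with probability at least $1-\delta$,

$$
L_n(\tilde u^{(n)})\le(1+\eta)L_n^*+\varepsilon\qquad\text{for all }n=0,\dots,\overline n-1.\tag{4.12}
$$

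In particular, the choice $1/\gamma=C_*s+\log(R\overline n/(\varepsilon\delta))$ gives

$$
\overline k\le\Big(e^4\Lambda\Big(C_*s+\log\frac{R\,\overline n}{\varepsilon\delta}\Big)\Big)^{C_*s}.\tag{4.13}
$$

For a contracting plant this implies (1.1), with $K$ depending only on $N,\lambda\tau,d,\nu,M,\rho$ and $R$.

*Proof.* Write $G_n=\sqrt{L_n}$, and let $u_n^\circ$ and $\overline G_n$ be as in Lemma 4.5. We have

$$
\Omega\ge\Lambda^{1/\gamma}\Big(\frac{R\overline n}{\varepsilon\delta}\Big)^4,\qquad G_n(u_n^\circ)\le2R\sqrt D,\qquad\overline G_n\le3R\Lambda\le\Omega^{1/2}.
$$

The initial agents lie within distance $2R\sqrt D$ of $u_0^\circ$. They therefore satisfy the hypotheses of Theorem 4.1 for $L_0$.

Suppose that the conclusion of Theorem 4.1 holds for sub-problem $n$. Then some final agent has $G_n\le4R\Lambda$. By Assumption 4.1(a), it lies within $4R\Lambda^2$ of $u_n^\circ$, and hence within $6R\Lambda^2$ of $u_{n+1}^\circ$. Its value of $G_{n+1}$ is thus at most $8R\Lambda^3\le\Omega^{1/2}$. Moreover, all agents are within $H/2+2R\le H$ of $u^\circ_{n+1}$ in the maximum norm. So the hypotheses hold again for sub-problem $n+1$.

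The conclusion therefore holds for all $n<\overline n$, with probability at least $1-\overline n/\Omega\ge1-\delta$. Since projection does not increase the loss,

$$
L_n(\tilde u^{(n)})\le\Big(\overline G_n+\frac2\Omega\Big)^2\le(1+\eta)L_n^*+\frac{16R\Lambda}\Omega\le(1+\eta)L_n^*+\varepsilon .
$$

Bound (4.13) follows from the definition of $Q$. For $\rho<1$, (4.10) gives $\Lambda\le Kn_p/\eta$ and $s\le K/\eta$, which yields (1.1) after enlarging $K$. ∎

**Remark 4.1.** The references need not be reachable. With $\overline n=1$ and $n_p$ equal to the length of the whole task, Theorem 4.2 gives a polynomial-time approximation scheme, in the number of rollouts, for the full open-loop problem of a contracting plant.

Tuning $\gamma$ to the accuracy is only needed for the logarithmic dependence on $\varepsilon$. For a contracting plant, fixed $\eta$ and any fixed $\gamma\le1/(C_*dw)$, the quantities $\overline k$, $1/\tilde\sigma$ and the lower bound on $\alpha$ are all polynomial in $n_p$, $\overline n$, $1/\varepsilon$ and $1/\delta$.

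We turn to the closed loop. Let $V_n(x)$ be the infimum of the infinite-horizon cost over admissible controls, starting from $x$ at time $n$. We use the standard cost controllability condition

$$
V_n(x)\le\Gamma\,|x-x_n^{\rm ref}|^2\qquad\text{for all }n\text{ and }x\in\mathcal X,\tag{4.14}
$$

with $\Gamma\ge1$. It does not require contraction. If the plant is contracting and the references form a trajectory, it holds with $\Gamma=M^2/(1-\rho^2)$.

**Theorem 4.3.** In the setting of Theorem 4.2, assume (4.14) and $\kappa:=\eta\Gamma+2\Gamma^2/n_p\le\frac12$. Then, with probability at least $1-\delta$, the closed loop satisfies

$$
|x_n-x_n^{\rm ref}|^2\le\Gamma\Big(1-\frac1{2\Gamma}\Big)^n|x_0-x_0^{\rm ref}|^2+4\Gamma\varepsilon\qquad\text{for all }n\le\overline n,
$$

and

$$
\sum_{n<\overline n}\ell_n(x_n,u_n)\le(1+2\kappa)\,V_0(x_0)+4\overline n\varepsilon .
$$

*Proof.* We work on the event (4.12). Let $l_0,\dots,l_{n_p}$ be the stage costs of the plan $\tilde u^{(n)}$, so that $l_0=\ell_n(x_n,u_n)$. By (4.14), $L_n^*\le\Gamma l_0$, and hence $\sum_tl_t\le2\Gamma l_0+\varepsilon$. Some $t\in[1,n_p]$ therefore satisfies $l_t\le(2\Gamma l_0+\varepsilon)/n_p$.

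Starting from $x_{n+1}$, follow the plan up to stage $t$ and then apply (4.14). This gives

$$
L_{n+1}^*\le L_n(\tilde u^{(n)})-l_0+\Gamma l_t\le L_n^*-(1-\kappa)\,l_0+2\varepsilon .
$$

Summing over $n$ proves the second claim. Since $l_0\ge L_n^*/\Gamma$, we also have $L_{n+1}^*\le(1-\frac1{2\Gamma})L_n^*+2\varepsilon$. The first claim follows from $|x_n-x_n^{\rm ref}|^2\le L_n^*$ and (4.14). ∎

## 5. Counterexamples

The polynomial dependence on the horizon already fails at $\rho=1$, for every method that only evaluates the loss.

**Proposition 5.1.** For each integer $T\ge1$ there is a family of problems with $n_p=7T$, $d=\nu=R=\rho=1$ and $M=2$ that has the following property. Suppose that a randomized method accesses the problem only through evaluations of $L_0$. If, for each member of the family, it returns $u$ with $L_0(u)\le2L_0^*+1$ with probability at least $\frac12$, then it needs at least $2^{T-1}-1$ evaluations in the worst case.

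*Proof.* Let $\mathcal U=[-1,1]$, and let $\mathcal X$ consist of the origin and the arc $\{(\cos\varphi,\sin\varphi):0\le\varphi\le1\}$. The origin is a fixed point. For $\bar u\in\{-1,1\}^T$, the dynamics on the arc is

$$
\varphi_{t+1}=\max\big\{\varphi_t,\min\{1,|u_t-\bar u_t|\}\big\}\quad\text{for }t<T,
$$

and $\varphi_{t+1}=\varphi_t$ for $t\ge T$. Then (2.1) holds with $M=2$ and $\rho=1$.

Take $\varphi_0=0$ and $u^{\rm ref}=0$. Let $x_t^{\rm ref}$ be the origin for $t<T$, and $(1,0)$ for $t\ge T$. Then

$$
L_0(u)=T+|u|^2+4(6T+1)\sin^2(\varphi_T/2),\qquad L_0^*\le2T .
$$

If $u_t\bar u_t\le0$ for some $t<T$, then $\varphi_T=1$. In that case $L_0(u)>6T\ge2L_0^*+1$, and the value does not depend on $\bar u$. For uniformly random $\bar u$, a method with $K$ evaluations therefore succeeds with probability at most $(K+1)2^{-T}$. ∎

Both parts of the noise are needed as well. If $\tilde\sigma=0$, a collapsed swarm never moves. With constant noise alone, the cost cannot be polylogarithmic in the accuracy, whatever the tuning.

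**Proposition 5.2.** In (3.2), replace $|m_{k,j}-U^i_{k,j}|+\tilde\sigma$ by $1$. Let $\mathcal X=\{0\}$, $\mathcal U=[-1,1]$, $\nu=1$ and $u^{\rm ref}=0$, so that $L_0(u)=|u|^2$. Start all agents at $(1,0,\dots,0)$, and let $\varepsilon\le\frac14$. For all $N\ge2$, $\alpha\in(0,\infty]$, $\sigma>0$ and $\lambda\tau\in(0,1]$,

$$
\mathbb P\big(L_0(\tilde u^{(0)})\le\varepsilon\big)\ge\tfrac12\qquad\Longrightarrow\qquad N\overline k\ge\tfrac12\,\varepsilon^{-1/6}.
$$

*Proof.* Let $P$ be the probability in question, which equals $\mathbb P(|m_{\overline k}|\le\sqrt\varepsilon)$. The smallest first coordinate in the swarm decreases by at most $b\sum_i|\theta^i_{k,1}|$ per step. Markov's inequality gives $P\le2bN\overline k$.

On the other hand, some agent $i$ has final weight $\omega^i\ge1/N$. We can write $m_{\overline k}=\omega^iU^i_{\overline k}+(1-\omega^i)m'$, where $m'$ is the consensus point of the other agents. If $|m_{\overline k}|\le\sqrt\varepsilon$, then $U^i_{\overline k}$ lies within $N\sqrt\varepsilon$ of $\mathbb Rm'$.

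Given the previous configuration and the other agents, $U^i_{\overline k}$ is Gaussian with covariance $b^2I$ in dimension $D\ge2$. A union bound over $i$ gives $P\le N^2\sqrt\varepsilon/b$. Multiplying the two bounds yields $P^2\le2N^3\overline k\sqrt\varepsilon$, and the claim follows. ∎

## 6. Conclusion

With near-critical anisotropic noise, a small constant noise and a large inverse temperature, any fixed number $N\ge2$ of CBO agents solves the tracking sub-problems of a contracting plant up to a factor $1+\eta$ and an error $\varepsilon$. For fixed $\eta$, the cost is polynomial in the horizon and in $\log(1/\varepsilon)$. The algorithm uses no restarts, and it is not told how the coordinates are ordered in time. Under cost controllability, with a long enough horizon and small $\eta$, the closed loop is practically exponentially stable and nearly optimal.

These are complexity results, and they do not provide practical tuning rules. The exponents are large, and we do not claim that they cover the parameter values used in [4]. Our bound also worsens as $N$ grows, because the induction reduces the swarm to two active agents.

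It remains open how much additional agents help, and whether the result persists when the agents themselves are projected onto the constraints.
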